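\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsthm,amssymb}

\title[A finite complete characterization with auxiliary variables]{Regular Gaussian Conditional Independence Relations Have a Finite Complete Characterization with Auxiliary Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\ind}{\mathrel{\perp\mkern-10mu\perp}}
\newcommand{\dep}{\mathrel{\not\mkern-4mu\ind}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{abstract}
We give a finite list of rules from which every valid conditional independence implication among scalar, jointly regular Gaussian random variables can be deduced. The list consists of the gaussoid axioms, one rule on seven variables, and three rules that introduce auxiliary variables. The auxiliary variables cannot be avoided: no sentence of monadic second-order logic about the given variables characterizes the regular Gaussian, or the binary, conditional independence structures. The completeness proof reconstructs a projective geometry from independence statements.
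\end{abstract}

\maketitle

\section{Introduction}

Can all the laws of conditional independence (CI) be generated by finitely many rules? If the rules may mention only the given random variables, they cannot. Studen\'y \cite{Studeny} proved this for discrete variables, \v{S}ime\v{c}ek \cite{Simecek} for binary and for possibly singular Gaussian variables, and Sullivant \cite{Sullivant} for regular Gaussians, that is, those with positive definite covariance matrix. In the regular Gaussian case, complete lists are known for four variables \cite{LM} and for implications with two elementary premises \cite{BoegeTwo}. The general implication problem is polynomial-time equivalent to the existential theory of the reals \cite{BoegeInc}. It can therefore be decided, but by computing with polynomials rather than by reasoning about independence.

These results say nothing against rules that introduce new random variables, in the way that a proof in geometry introduces new points. The best known such rule is the copy lemma of Zhang and Yeung \cite{ZY}, which Boege \cite{BoegeSA} used to find new Gaussian implications. For the database analogue of CI, taken together with inclusion dependencies, Hannula and Kontinen \cite{HK} obtained a finite complete system with auxiliary variables. For finite-valued random variables there is no such system, because the invalid implications can be enumerated and the implication problem is undecidable \cite{KY,Li}.

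We show that for regular Gaussians there is one. A \emph{statement} has the form $A\ind B\mid C$, where $A,B,C$ are pairwise disjoint finite sets of scalar variables. Juxtaposition denotes union, and an empty $C$ is omitted. In the following \emph{ordinary rules}, capital letters are sets, small letters are single variables, and all are disjoint.
\begin{itemize}
\item[(G1)] $A\ind\emptyset\mid C$. If $A\ind B\mid C$, then $B\ind A\mid C$.
\item[(G2)] $A\ind BD\mid C$ if and only if $A\ind B\mid C$ and $A\ind D\mid BC$.
\item[(G3)] If $A\ind B\mid C$ and $A\ind D\mid C$, then $A\ind BD\mid C$.
\item[(G4)] If $A\ind B\mid DC$ and $A\ind D\mid BC$, then $A\ind BD\mid C$.
\item[(G5)] If $a\ind b\mid C$ and $a\ind b\mid cC$, then $a\ind c\mid C$ or $b\ind c\mid C$.
\item[(T)] If
$$u\ind cd\mid ab,\quad u\ind cd,\quad v\ind bd\mid ac,\quad v\ind bd,\quad w\ind bc\mid ad,\quad w\ind b,$$
then $w\ind c$ or $u\ind ab$ or $v\ind ac$ or $b\ind ad$.
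\end{itemize}
Rules (G1)--(G5) are the gaussoid axioms \cite{LM}. Rule (T) says that if two of the three tetrad differences of $a,b,c,d$ vanish, so does the third. In the three \emph{extension rules}, $R$ is the finite set of variables present so far.
\begin{itemize}
\item[(E1)] \emph{Cancellation.} For $a,b,c\in R$ with $a\ne b$, add a variable $z$ with
$$z\ind R\setminus ab\mid ab,\qquad z\ind c,\qquad z\dep ab.$$
\item[(E2)] \emph{Replication.} For $S\subseteq R$ and $x\in R\setminus S$ with $x\dep S$, add $z,m$ with
$$z\ind R\setminus S\mid S,\qquad m\ind R\setminus xS\mid xzS,\qquad xz\ind S\mid m,\qquad x\dep z.$$
\item[(E3)] \emph{Bisection.} For $K\subseteq R$ and distinct $x,y\in R\setminus K$, add $t,p,q$ with
$$pq\ind xy\mid tK,\qquad p\ind q\mid xK,\qquad p\ind q\mid yK,\qquad p\dep q\mid K.$$
\end{itemize}
In (E1), $z$ is a noisy linear combination of $a$ and $b$ that is uncorrelated with $c$. Rule (E2) is a one-variable copy lemma, with a witness $m$. In (E3), $p$ and $q$ witness that $t$ is equally strongly correlated with $x$ and $y$, given $K$.

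Let $\Gamma$ and $\Delta$ be sets of statements on a finite set $N$. The implication $\Gamma\Rightarrow\Delta$ is \emph{valid} if every regular Gaussian vector indexed by $N$ that satisfies all of $\Gamma$ satisfies some member of $\Delta$. Derivations are the usual proofs by cases and contradiction. Precisely, a \emph{state} is a finite set $R$ together with some asserted and some denied statements on $R$. A step either applies an extension rule, or splits the state into two by asserting and by denying one statement. A state is \emph{contradictory} if it asserts and denies the same statement, or if its assertions and denials violate an instance of an ordinary rule. A \emph{derivation} of $\Gamma\Rightarrow\Delta$ is a finite tree of steps whose leaves are contradictory and whose root has $R=N$, asserts $\Gamma$ and denies $\Delta$.

A \emph{CI structure} on a set $V$ is a set of statements on $V$. Call it a \emph{rich gaussoid} if $|V|\ge2$, it satisfies the ordinary rules, and for every finite $R\subseteq V$ the variables demanded by each extension rule exist in $V\setminus R$. Our main result is the following.

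\begin{thm}\label{thm:main}
Let $N$ be a finite set with at least two elements.
\begin{enumerate}
\item An implication $\Gamma\Rightarrow\Delta$ on $N$ is valid for regular Gaussians if and only if it has a derivation from \textup{(G1)--(G5)}, \textup{(T)} and \textup{(E1)--(E3)}.
\item A CI structure on $N$ is that of a regular Gaussian vector if and only if it is the restriction of a rich gaussoid.
\end{enumerate}
\end{thm}

We do not bound the length of derivations. Our second result shows that without auxiliary variables, even very general axioms fail. A \emph{monadic second-order sentence} is built from the predicates $a=b$, $a\in A$ and $A\ind B\mid C$, using Boolean connectives and arbitrarily nested quantifiers over elements and subsets of the ground set. Any finite list of rules in the style of (G1)--(G5) and (T) is such a sentence, with only universal quantifiers.

\begin{thm}\label{thm:mso}
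No monadic second-order sentence holds in exactly those finite CI structures that come from regular Gaussian vectors. The same is true for vectors of binary random variables.
\end{thm}

This is the analogue for CI of a theorem of Mayhew, Newman and Whittle on representable matroids \cite{MNW}. We prove it by combining their use of ideas from automata theory with the cycles of \cite{Sullivant}.

The proof of Theorem \ref{thm:main} follows the classical route of coordinatizing a geometry \cite{BvN}. The obstacle is that regular Gaussian variables are linearly independent, so that no three of them lie on a line. We therefore fix a finite set $S$ and use replication to define when the \emph{projections} of two variables onto $S$ are orthogonal. Cancellation then supplies the lines, a theorem of Vetterlein \cite{Vetterlein} supplies coordinates in a skew field, and (T) makes that skew field commutative. Finally, bisection provides the square roots needed to pass to a real positive definite matrix.

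\section{The Proofs}

We regard centered Gaussian variables as vectors, with covariance as the inner product. Regularity means linear independence, and $A\ind B\mid C$ means that the residuals of $A$ and of $B$, after projection onto the span of $C$, are orthogonal. For a symmetric matrix $\Sigma$ over any field, with nonzero principal minors, write
$$\sigma_{ij|K}=\sigma_{ij}-\Sigma_{i,K}\Sigma_{K,K}^{-1}\Sigma_{K,j}=\det\Sigma_{iK,jK}/\det\Sigma_{K,K}.$$
A Gaussian satisfies the \emph{elementary} statement $i\ind j\mid K$ exactly when $\sigma_{ij|K}=0$. By (G1)--(G3), the elementary statements determine all others. We begin with soundness.

\begin{prop}\label{prop:sound}
Regular Gaussian vectors satisfy the ordinary rules. For each instance of an extension rule, a regular Gaussian vector on $R$ that satisfies its hypothesis extends to a regular Gaussian vector that satisfies its conclusion.
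\end{prop}

\begin{proof}
Rules (G1)--(G5) are standard \cite{LM}. Assume the premises of (T), and that its last three conclusions fail. The projection of $u$ onto the span of $a,b$ is nonzero and orthogonal to $c$ and $d$. Hence $\sigma_{ac}\sigma_{bd}=\sigma_{ad}\sigma_{bc}$. In the same way $v$ gives $\sigma_{ab}\sigma_{cd}=\sigma_{ad}\sigma_{bc}$. So $\Sigma_{ad,bc}$ is singular, and its column $c$ is a multiple of its nonzero column $b$. The projection of $w$ onto the span of $a,d$ is orthogonal to $b$, and therefore to $c$. Since $w\ind c\mid ad$, we get $w\ind c$.

Below, a \emph{fresh} vector is a nonzero vector orthogonal to all earlier ones. For (E1), add a fresh vector to a nonzero combination of $a$ and $b$ that is orthogonal to $c$.

For (E2), write $x=\pi+\varepsilon$, where $\pi\neq0$ is the projection of $x$ onto the span of $S$, and let $\tau=\|\varepsilon\|^2>0$. Take fresh $\varepsilon',\nu$ with $\|\varepsilon'\|^2=\tau$ and $\|\nu\|^2=\tau/8$, and put
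$$z=\pi+\varepsilon',\qquad m=\pi+\tfrac14(\varepsilon+\varepsilon')+\nu=\tfrac12\pi+\tfrac14(x+z)+\nu.$$
The first two statements are clear. The third holds because $x-m$ and $z-m$ are orthogonal to $m$ and to $S$. Finally, $\ip xz=\|\pi\|^2>0$.

For (E3), let $\bar x,\bar y$ be the residuals of $x,y$ given $K$, scaled to unit length. Choose $c$ in their span with $\ip c{\bar x}=\ip c{\bar y}=1$. Put $t=\epsilon c+\nu_1$, $p=\epsilon^2c+\nu_2$ and $q=\epsilon^2c+\nu_3$. Here the $\nu_i$ are orthogonal to $R$, and their Gram matrix is chosen so that $t,p,q$ are unit vectors with $\ip tp=\ip tq=\epsilon$ and $\ip pq=\epsilon^4$. That Gram matrix tends to the identity as $\epsilon\to0$, so it is positive definite for small $\epsilon>0$. The three new vectors are orthogonal to $K$, and the required statements reduce to $\epsilon^2=\epsilon\cdot\epsilon$ and $\epsilon^4=\epsilon^2\cdot\epsilon^2\ne0$.
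\end{proof}

Until the end of Proposition \ref{prop:real}, we work in a fixed rich gaussoid on a set $V$. By (E1), $V$ is infinite. To avoid case distinctions, we use an abbreviation: for arbitrary finite sets, $A\ind B\mid C$ means that $A\cap B\subseteq C$ and $(A\setminus C)\ind(B\setminus C)\mid C$. Thus $A\ind B\mid C$ holds whenever $A\subseteq C$, and $a\dep a$. Removing $C$ from the other sets shows that (G1)--(G3) hold for arbitrary sets, and that (G4) holds whenever $B\cap D\subseteq C$. Rule (G5) also holds for arbitrary $a,b,c$, since it is trivial if two of them coincide or one lies in $C$. We use (G1)--(G3) without comment.

\begin{lemma}\label{lem:basic}
The following hold for arbitrary variables and finite sets.
\begin{enumerate}
\item If $z\ind BC\mid P$ and $P\ind B\mid C$, then $z\ind B\mid C$.
\item If $z\ind y\mid cC$ and $z\dep c\mid C$, then $z\ind y\mid C\iff c\ind y\mid C$.
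\item If $z\ind yC\mid ef$, $z\dep f\mid e$ and $e\ind y\mid C$, then $z\ind y\mid C\iff f\ind y\mid C$.
\item If $z\ind c\mid ef$, $z\ind c$, $z\dep ef$ and $c\dep e$, then $z\dep f\mid e$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $z\ind B\mid PC$, and hence $zP\ind B\mid C$.

(2) The forward direction is (G5), and the converse is (G2).

(3) The backward direction follows from (1). For the forward direction we may assume $f\notin C$. Then $z\dep f\mid eC$, since otherwise (G4) and $z\ind C\mid ef$ would give $z\ind f\mid e$. From $ez\ind y\mid C$ we get $z\ind y\mid eC$. So $f\ind y\mid eC$ by (2), and hence $f\ind y\mid C$.

(4) If $z\ind f\mid e$, then $z\ind c\mid e$ and $z\dep e$. Now (2) gives $e\ind c$, a contradiction.
\end{proof}

Cancellation allows us to carry out the Gram--Schmidt process, up to noise.

\begin{lemma}\label{lem:residual}
Let $S$ be finite, $i\in S$ and $K\subseteq S\setminus i$. There is $z\in V$ with
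$$z\ind S\mid iK,\qquad z\ind K,\qquad z\dep i\mid K.$$
In particular, for every finite $K$ there is a variable outside $K$ that is independent of $K$.
\end{lemma}

\begin{proof}
For $K=\emptyset$ take $z=i$. Otherwise write $K=kL$ with $k\notin L$, and by induction let $e$ and $f$ be solutions for $(i,L)$ and $(k,L)$. Since $e\ind k\mid iL$ and $e\dep i\mid L$, rule (G4) gives $e\dep i\mid K$. On the other hand $f\ind i\mid K$, so $e\ne f$. Also $f\dep k$, because $f\ind L$ and $f\dep k\mid L$.

Apply (E1) to $e,f,k$ with $R=efS$ to obtain $z$. Lemma \ref{lem:basic}(4) gives $z\dep e\mid f$, and then Lemma \ref{lem:basic}(3) gives $z\dep i\mid K$; in both, $e$ and $f$ have exchanged roles. We have $ef\ind S\mid iK$ and $ef\ind L$, so $z\ind S\mid iK$ and $z\ind L$ by Lemma \ref{lem:basic}(1). Together with $z\ind k$, the latter gives $z\ind K$.
\end{proof}

\subsection{Orthogonality of projections}

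Fix a finite set $S\subseteq V$ that contains four pairwise independent variables. By Lemma \ref{lem:residual}, every finite subset of $V$ lies in such a set. Let
$$X=\{x\in V: x\dep S\}.$$
Then $S\subseteq X$, and every $x\in X$ satisfies $x\dep s$ for some $s\in S$. Call $x$ and $y$ \emph{separated} if $x\ind y\mid S$. An element of $S$ is separated from every variable.

For $x\in X$ and a finite set $R\supseteq xS$, a \emph{replica of $x$ over $R$} is a variable $z$ for which there is a \emph{witness} $m$ with
$$z\ind R\mid S,\qquad m\ind R\mid xzS,\qquad xz\ind S\mid m,\qquad x\dep z.$$
Replicas exist: use (E2) if $x\notin S$, and take $z=m=x$ if $x\in S$.

\begin{lemma}\label{lem:replica}
Let $z$ be a replica of $x$ over $R$ with witness $m$. Then $z\in X$. If $y\ind xzm\mid S$, then $x\ind y\iff z\ind y$. This applies to every $y\in R$ that is separated from $x$.
\end{lemma}

\begin{proof}
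Since $z\ind x\mid S$ and $z\dep x$, we have $z\in X$. As $x,z\in X$ and $xz\ind S\mid m$, we have $x\dep m$ and $z\dep m$. If $y\ind xzm\mid S$, then $xz\ind y\mid mS$, and so $xz\ind y\mid m$. By Lemma \ref{lem:basic}(2), both $x\ind y$ and $z\ind y$ are equivalent to $m\ind y$. Lastly, if $y\in R$ is separated from $x$, then $y\ind xz\mid S$ and $y\ind m\mid xzS$, so $y\ind xzm\mid S$.
\end{proof}

\begin{defn}
For $x\in X$ and $y\in V$, write $x\perp y$ if $z\ind y$, where $z$ is a replica of $x$ over a set containing $y$. For $A\subseteq V$, let $A^\perp$ be the set of $x\in X$ with $x\perp a$ for all $a\in A$. For $x,y\in X$, write $x\sim y$ if $x^\perp=y^\perp$.
\end{defn}

\begin{lemma}\label{lem:perp}
The relation $\perp$ does not depend on the choice of replica. It is symmetric and irreflexive on $X$, and $y^\perp=X$ for $y\notin X$. If $x\in X$ and $y$ are separated, then $x\perp y\iff x\ind y$. Every replica $z$ of $x$ satisfies $z\sim x$.
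\end{lemma}

\begin{proof}
Let $z_1,z_2$ be replicas of $x$ over sets containing $y$, with witnesses $m_1,m_2$. Both are separated from $y$. If $y\notin X$, it follows that both are independent of $y$. If $y\in X$, take a replica $w$ of $y$ over $xyz_1m_1z_2m_2S$. Applying Lemma \ref{lem:replica} first to $y$ and then to $x$ gives
$$z_i\ind y\iff z_i\ind w\iff x\ind w.$$
The right side does not depend on $i$, so $\perp$ is well defined. The right side also defines $y\perp x$, which proves symmetry. Irreflexivity is the condition $x\dep z$, and the claim on separated variables is Lemma \ref{lem:replica}.

Now let $z$ be a replica of $x$ with witness $m$. For $y\in X$, take a replica $w$ of $y$ over $xyzmS$. Then $x\ind w\iff z\ind w$ by Lemma \ref{lem:replica}. Hence $x^\perp=z^\perp$.
\end{proof}

The next lemma says that cancellation produces a point on the line through two given points.

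\begin{lemma}\label{lem:line}
If $P\subseteq V$ is finite and $z\ind S\mid P$, then $P^\perp\subseteq z^\perp$. Suppose further that $e\not\sim f$ in $X$, and that $z$ is obtained by applying \textup{(E1)} to $e,f,c$ with $R\supseteq S$. Then:
\begin{enumerate}
\item $z\in X$ and $\{e,f\}^\perp\subseteq z^\perp$;
\item if $c\dep e$, then $\{e,z\}^\perp=\{e,f\}^\perp$;
\item $z$ is separated from every $y\in R$ that is separated from $e$ and $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y\in X$, and let $y'$ be a replica of $y$ over $yzPS$. From $z\ind y'\mid PS$ and $z\ind S\mid P$ we get $z\ind y'\mid P$. If $y\in P^\perp$, then $y'\ind P$, so $y'\ind z$. This proves the first claim. For $P=ef$, the same replica and Lemma \ref{lem:basic}(3) show that
\begin{equation}\label{eq:exchange}
z\dep f\mid e\quad\Longrightarrow\quad\{e,z\}^\perp=\{e,f\}^\perp.
\end{equation}
With Lemma \ref{lem:basic}(4) this gives (2). Part (3) is Lemma \ref{lem:basic}(1).

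It remains to show that $z\in X$. Suppose that $z\ind S$. Some $s\in S$ has $s\dep e$, so Lemma \ref{lem:basic}(4), with $s$ in place of $c$, gives $z\dep f\mid e$. Since $z^\perp=X$, \eqref{eq:exchange} yields $e^\perp=\{e,f\}^\perp$. Symmetrically $f^\perp=\{e,f\}^\perp$, which contradicts $e\not\sim f$.
\end{proof}

\subsection{Hermitian spaces}

An \emph{orthogonality space} is a nonempty set with a symmetric irreflexive relation $\perp$. Its \emph{rank} is the supremum of the sizes of its pairwise orthogonal subsets. It is \emph{linear} if for any distinct $e,f$ there is a third element $g$ such that $\{e,f\}^\perp=\{e,g\}^\perp$ and exactly one of $f,g$ is orthogonal to $e$.

A \emph{Hermitian space} is a left vector space $H$ over a skew field $F$ with an involutive antiautomorphism $*$, equipped with a form that is linear in its first argument and satisfies $\ip\eta\xi=\ip\xi\eta^*$. The form is required to be \emph{anisotropic}: $\ip\xi\xi\ne0$ for $\xi\ne0$.

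\begin{thm}[{\cite{Vetterlein}; see \cite[Theorem 5.4]{PV}}]\label{thm:coord}
A linear orthogonality space of finite rank $n\ge4$ is isomorphic to the set of one-dimensional subspaces of an $n$-dimensional Hermitian space, with its usual orthogonality relation.
\end{thm}

\begin{lemma}\label{lem:linear}
The orthogonality space $(X/{\sim},\perp)$ is linear, and its rank is at least $4$ and at most $|S|$.
\end{lemma}

\begin{proof}
We first establish the following property.
\begin{itemize}
\item[$(\dagger)$] If $e,f,w\in X$ and $e\not\sim f$, there is $z\in X$ with $z\perp w$ and $\{e,f\}^\perp\subseteq z^\perp$. If $w\not\perp e$, then moreover $\{e,z\}^\perp=\{e,f\}^\perp$.
\end{itemize}
Take a replica $c$ of $w$ over $efwS$, and apply (E1) to $e,f,c$ with $R=efcS$. The resulting $z$ is separated from $c$ and independent of it, so $z\perp c$, and $c\sim w$. The rest of $(\dagger)$ is Lemma \ref{lem:line}.

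Let $e\not\sim f$. If $e\not\perp f$, then $(\dagger)$ with $w=e$ provides the required third element. Suppose that $e\perp f$. Apply (E3) to $e,f$ with $K=\emptyset$. Since $p\ind q\mid e$ and $p\dep q$, we have $p\dep e$. Likewise $p\dep f$. Apply (E1) to $e,f,p$ with $R=efpS$. By Lemma \ref{lem:line}, the result is an element $g\in X$ with
$$\{e,g\}^\perp=\{e,f\}^\perp=\{f,g\}^\perp.$$
This set contains neither $e$ nor $f$. Hence $g\not\perp e$, which also gives $g\not\sim f$, and $g\not\sim e$. This proves linearity.

The rank is at least $4$ by the choice of $S$. For the upper bound, suppose that $G,U\subseteq X$ are finite, $(GU)^\perp=\emptyset$ and $g\in G^\perp$. We claim that $(GgU')^\perp=\emptyset$ for some $U'\subseteq X$ with $|U'|<|U|$. Some $t\in U$ is not orthogonal to $g$. Discard the other elements of $U$ that are equivalent to $t$. By $(\dagger)$, the remaining ones can be replaced by elements orthogonal to $g$ without changing $U^\perp$. So we may assume that $U=tU'$ with $U'\subseteq g^\perp$. If there were $y\in(GgU')^\perp$, then $(\dagger)$ applied to $g,y,t$ would give an element of $(GtU')^\perp=\emptyset$. This proves the claim. Starting from $G=\emptyset$ and $U=S$, it shows that a pairwise orthogonal set has at most $|S|$ elements.
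\end{proof}

Theorem \ref{thm:coord} now gives a finite-dimensional Hermitian space $H$ over a skew field $F$, and a nonzero vector $h_x\in H$ for each $x\in X$. We have $x\perp y\iff\ip{h_x}{h_y}=0$, and every nonzero vector is a multiple of some $h_x$. Subspaces of $H$ equal their double orthogonal complements. So for $P\subseteq X$ and $z\in X$, the inclusion $P^\perp\subseteq z^\perp$ means that $h_z$ lies in the span of $\{h_x:x\in P\}$.

\begin{lemma}\label{lem:comm}
The involution $*$ is the identity, and $F$ is commutative.
\end{lemma}

\begin{proof}
Let $\theta\in F$. There are linearly independent $\alpha,\beta,\gamma,\delta\in H$ with
$$\ip\alpha\delta=\ip\beta\delta=\ip\gamma\delta=1,\qquad\ip\alpha\gamma=\ip\beta\gamma=\theta,\qquad\ip\alpha\beta=\theta^*.$$
Indeed, they can be chosen one at a time. The form is nondegenerate on the span of the earlier vectors, so some vector in that span has the prescribed products with them. We add to it a nonzero vector orthogonal to that span, which exists because $\dim H\ge4$.

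Choose $a,b,c,d\in X$ whose vectors are multiples of $\alpha,\beta,\gamma,\delta$. Replacing them in turn by replicas, we may assume that they are pairwise separated. Apply (E1) to the triples $(a,b,d)$, $(a,c,d)$ and $(a,d,b)$ to obtain $u,v,w$, each time with $R$ containing $S$ and all variables chosen so far.

By Lemma \ref{lem:line}, $h_u$ lies in the span of $\alpha,\beta$, and $u$ is separated from $c$ and $d$. Since $u\ind d$, the vector $h_u$ is orthogonal to $\delta$, so it is a multiple of $\alpha-\beta$. It is then orthogonal to $\gamma$ as well, and $u\ind cd$. In the same way, $h_v$ is a multiple of $\alpha-\gamma$, which is orthogonal to $\beta$, so $v\ind bd$. Also $h_w$ is a multiple of $\alpha-\theta^*\delta$, and $w$ is separated from $c$.

All premises of (T) now hold. Its last three conclusions fail, by (E1) and because $b\dep d$. Hence $w\ind c$, which says that $0=\ip{\alpha-\theta^*\delta}\gamma=\theta-\theta^*$. So $*$ is the identity. Since it reverses products, $F$ is commutative.
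\end{proof}

\begin{prop}\label{prop:field}
There are a field $F$ and a symmetric matrix $\Sigma\in F^{S\times S}$ such that $\xi^T\Sigma\xi\ne0$ for all nonzero $\xi\in F^S$, and such that each elementary statement $i\ind j\mid K$ on $S$ holds if and only if $\sigma_{ij|K}=0$.
\end{prop}

\begin{proof}
Let $\sigma_{ij}=\ip{h_i}{h_j}$. Given $i\in S$ and $K\subseteq S\setminus i$, take $z$ from Lemma \ref{lem:residual}. Then $z\in X$, since $z\dep i\mid K$. Let $W$ be the span of the $h_k$ with $k\in K$. By Lemma \ref{lem:line}, $h_z$ lies in $W+Fh_i$. It is orthogonal to $W$, so by anisotropy it is not in $W$. Thus $h_i\notin W$. It follows that the vectors $h_i$, $i\in S$, are linearly independent. Hence $\Sigma$ is anisotropic, and in particular its principal minors are nonzero.

Moreover, $h_z$ is a nonzero multiple of the component of $h_i$ orthogonal to $W$. For $j\in S\setminus iK$, Lemma \ref{lem:basic}(2) and $z\ind K$ therefore give
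$$i\ind j\mid K\iff z\ind j\mid K\iff z\ind j\iff\ip{h_z}{h_j}=0\iff\sigma_{ij|K}=0,$$
as required.
\end{proof}

\subsection{Sums of squares}

The field in Proposition \ref{prop:field} depends on $S$ and comes with no ordering. We reach the real numbers by letting $S$ grow.

\begin{prop}\label{prop:real}
The restriction of a rich gaussoid to a finite set $N$ is the CI structure of a regular Gaussian vector.
\end{prop}

\begin{proof}
Write $N=\{1,\dots,n\}$. Let $k>n$, and extend $N$ to a set $M=\{1,\dots,k\}\subseteq V$. Choose $y\notin M$ with $y\ind M$. For each $i\in M$, apply (E3) to $i,y$ with $K=\{1,\dots,i-1\}$. Let $S$ contain all these variables, and take $F$ and $\Sigma$ from Proposition \ref{prop:field}.

Fix $i$, with its set $K$ and its variables $t,p,q$, and write $s_{ab}=\sigma_{ab|K}$. For $x\in\{i,y\}$, the first statement of (E3) gives $s_{px}=s_{pt}s_{tx}/s_{tt}$ and $s_{qx}=s_{qt}s_{tx}/s_{tt}$. The other statements then give
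$$0\ne s_{pq}=\frac{s_{px}s_{qx}}{s_{xx}}=\frac{s_{pt}s_{qt}}{s_{tt}^2}\cdot\frac{s_{tx}^2}{s_{xx}}.$$
Comparing $x=i$ with $x=y$ shows that $s_{ii}/s_{yy}=(s_{ti}/s_{ty})^2$. Also $s_{yy}=\sigma_{yy}$, because $y\ind M$.

The numbers $\sigma_{ii|1,\dots,i-1}$ are the pivots in the triangular factorization of $\Sigma_{M,M}$, and each is $\sigma_{yy}$ times a nonzero square. Hence
$$\Sigma_{M,M}=\sigma_{yy}LL^T$$
for an invertible lower triangular matrix $L$ over $F$. By anisotropy, $-1$ is not a sum of $k-1$ squares in $F$. The leading $n\times n$ block of $L$ shows that $F$ satisfies the following existential sentence $\Phi$ in the language of rings: there is an invertible $n\times n$ matrix $Q$ such that $\det(QQ^T)_{iK,jK}$ vanishes for exactly those elementary statements $i\ind j\mid K$ on $N$ that hold in our gaussoid.

The sentence $\Phi$ does not depend on $k$. By the compactness theorem, it holds in a field in which $-1$ is not a sum of squares. By the Artin--Schreier theorem, this field lies in a real closed field, where $\Phi$ still holds. By Tarski's theorem, $\Phi$ holds in $\mathbb R$. (See \cite{Marker} for these three results.) The real matrix $QQ^T$ is positive definite and has the required CI structure.
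\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $\Gamma\Rightarrow\Delta$ has both a derivation and a regular Gaussian counterexample. By Proposition \ref{prop:sound}, we can follow a branch of the derivation along which every state is realized by a regular Gaussian vector. This is impossible at a contradictory leaf. So derivable implications are valid.

Conversely, call a state \emph{open} if it is not the root of a finite tree of steps with contradictory leaves. Applying an extension rule to an open state gives an open state, and splitting an open state gives at least one open state. If $\Gamma\Rightarrow\Delta$ has no derivation, its initial state is open. Fix a countable supply of variable names, and list all possible splits and all choices of arguments for the extension rules, each infinitely often. Go through the list, performing each step that is applicable and always passing to an open state.

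Let $V$ be the set of all variables that occur. Every statement on $V$ is eventually asserted or denied, and never both. The asserted statements satisfy the ordinary rules, since a violation would appear at a finite stage. Every instance of an extension rule whose hypothesis holds is applied over arbitrarily large sets $R$, and its conclusion over $R$ implies its conclusion over smaller sets. We have thus built a rich gaussoid that contains $\Gamma$ and no member of $\Delta$. By Proposition \ref{prop:real}, the implication is not valid. This proves (1).

One direction of (2) is Proposition \ref{prop:real}. For the other, let $\Gamma$ be the CI structure of a regular Gaussian vector, and let $\Delta$ consist of all other statements on $N$. Then $\Gamma\Rightarrow\Delta$ is invalid, so it has no derivation. The construction above gives a rich gaussoid that restricts to $\Gamma$.
\end{proof}

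\subsection{Regular languages}

For Theorem \ref{thm:mso}, we let each link of the cycle in \cite{Sullivant} point in either direction, and we force all links to have the same strength.

Let $\omega\in\{+1,-1\}^n$ be a word of length $n\ge20$, with indices read modulo $n$. Call it \emph{balanced} if $\sum_t\omega_t=0$. On the $3n$ variables $y_t,a_t,b_t$, let $\mathcal M_\omega$ consist of the following statements. For each $t$ it contains
$$y_t\ind y_{t+1}\mid y_{t+2}\ \text{ if }\omega_t=+1,\qquad y_{t+1}\ind y_{t+2}\mid y_t\ \text{ if }\omega_t=-1.$$
For each $t$, and for both $(p,q)=(y_t,y_{t+2})$ and $(p,q)=(y_{t+1},y_{t+3})$, it also contains
\begin{equation}\label{eq:rect}
p\ind b_t\mid q,\qquad p\ind b_t\mid a_t,\qquad q\ind a_t\mid p,\qquad q\ind a_t\mid b_t.
\end{equation}

\begin{lemma}\label{lem:unbalanced}
Suppose that a regular Gaussian or binary vector satisfies $\mathcal M_\omega$, and that no two of its variables are independent. If $\omega$ is not balanced, then $y_1$ and $y_3$ have correlation $\pm1$.
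\end{lemma}

\begin{proof}
All correlations $\rho(i,j)$ are defined and nonzero. In both cases, $i\ind j\mid k$ implies $\rho(i,j)=\rho(i,k)\rho(j,k)$, because conditional expectations given one variable are affine. The statements \eqref{eq:rect} give
$$\rho(p,q)\rho(q,b_t)=\rho(p,a_t)\rho(a_t,b_t),\qquad\rho(p,q)\rho(p,a_t)=\rho(q,b_t)\rho(a_t,b_t).$$
Multiplying them shows that $|\rho(p,q)|=|\rho(a_t,b_t)|$. Hence $\delta=|\rho(y_t,y_{t+2})|$ does not depend on $t$. The remaining statements give $|\rho(y_t,y_{t+1})|=\delta^{\omega_t}|\rho(y_{t+1},y_{t+2})|$. The product over all $t$ yields $\delta^{\sum\omega_t}=1$, so $\delta=1$.
\end{proof}

For balanced $\omega$, choose integers $\ell_t\ge0$ with $\ell_t-\ell_{t+1}=\omega_t$. Define a symmetric matrix $\rho$ with unit diagonal by
$$\rho(y_t,y_{t+1})=r\delta^{\ell_t},\qquad\rho(y_t,y_{t+2})=\rho(a_t,b_t)=\delta,$$
$$\rho(p,a_t)=\rho(q,b_t)=\beta,\qquad\rho(p,b_t)=\rho(q,a_t)=\beta\delta,$$
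with a separate parameter $\beta$ for each of the $2n$ instances of \eqref{eq:rect}. Call all other pairs \emph{free}, and give each its own parameter. Take all parameters small, positive and algebraically independent. Then $\rho$ is positive definite by diagonal dominance, satisfies $\mathcal M_\omega$, and has no zero entry.

A \emph{window} is the set of $30$ variables belonging to ten cyclically consecutive indices.

\begin{lemma}\label{lem:local}
Every elementary statement satisfied by $\rho$ lies in a window. There is a finite table, independent of $n$ and $\omega$, that lists the elementary statements satisfied in a window as a function of its ten letters.
\end{lemma}

\begin{proof}
Consider $\det\rho_{iK,jK}$ as a polynomial in the parameters. If the pair $i,j$ is free, the coefficient of $\rho(i,j)$ is $\det\rho_{K,K}\ne0$. If some $l\in K$ forms free pairs with both $i$ and $j$, the coefficient of $\rho(i,l)\rho(j,l)$ is $-\det\rho_{K\setminus l,K\setminus l}\ne0$. In a pair that is not free, the indices are at cyclic distance at most $3$. So the minor can vanish only if $ijK$ lies in a window.

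In the window starting at index $s$, the entries are Laurent monomials in $r\delta^{\ell_s}$, $\delta$, the parameters $\beta$ and the free parameters. These quantities are algebraically independent, and the monomials depend only on the ten letters of the window. The table lists the minors that vanish identically.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mso}]
Every word of length ten occurs in a balanced word of length $20$, so the table has an entry for it. For any $\omega$ of length $n\ge20$, balanced or not, let $\mathcal G_\omega$ contain the elementary statements that the table lists for some window. Let it contain $A\ind B\mid C$ when it contains $a\ind b\mid C$ for all $a\in A$ and $b\in B$. Then $\mathcal G_\omega$ contains $\mathcal M_\omega$ and no statement $i\ind j$. By Lemmas \ref{lem:unbalanced} and \ref{lem:local}, it comes from a regular Gaussian vector if and only if $\omega$ is balanced.

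The ground set of $\mathcal G_\omega$ consists of three copies of the positions of $\omega$, so a set of variables is a triple of sets of positions. The table defines the CI predicate by one fixed formula in the letters and the cyclic successor relation. Thus any monadic second-order sentence about $\mathcal G_\omega$ translates into one about the word $\omega$. By B\"uchi's theorem \cite{Buchi}, the finite words satisfying such a sentence form a regular language. The balanced words of length at least $20$ do not form one, by the pumping lemma. This proves the Gaussian case.

For the binary case, let $\mathcal B_\omega$ consist of the statements of $\mathcal G_\omega$ of the form $i\ind j\mid k$, together with the trivial statements having an empty side. By the same translation, it suffices to show that $\mathcal B_\omega$ comes from a binary vector exactly when $\omega$ is balanced. If $\omega$ is not balanced, then in any binary realization $y_3$ determines $y_1$, by Lemma \ref{lem:unbalanced}. So $y_1\ind y_{11}\mid y_3$ holds. This is a contradiction, since that statement lies in no window.

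If $\omega$ is balanced, consider the function on $\{\pm1\}^{3n}$ given by
$$P(x)=2^{-3n}\Big(1+\sum_{\{i,j\}}\rho(i,j)x_ix_j+\sum_{|J|=4}\mu_J\prod_{j\in J}x_j\Big),$$
where the $\mu_J$ are generic. When all parameters are small, it is a positive probability distribution. Its odd moments vanish. Hence no two variables are independent, and $i\ind j\mid k$ holds exactly when $\rho(i,j)=\rho(i,k)\rho(j,k)$.

Now let $K$ contain distinct elements $k,l$. The marginal on $ijK$ has the form $A+Bx_i+Cx_j+Dx_ix_j$, where $A>0$ and $A,B,C,D$ are functions of $x_K$. The statement $i\ind j\mid K$ says that $AD=BC$. It fails, because the generic parameter $\mu_{ijkl}$ occurs in $D$ and not in $A,B,C$. Finally, a nontrivial statement that is not elementary implies an elementary one with $|K|\ne1$, so it fails as well. The CI structure of $P$ is therefore $\mathcal B_\omega$.
\end{proof}

\end{document}
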